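# A Maximally Smoothed Mixed Gamma Estimator of a Risk Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** Carriere (1993) estimated the risk distribution of a mixed Poisson portfolio by a lognormal mixture that reproduces the empirical moments, with a free smoothing parameter. We show that the density of this mixture can fail to converge. Given the exact moments of a gamma law, its $L^1$ error exceeds a positive constant for every number $n\ge2$ of components and every amount of smoothing. We then use gamma kernels with a common scale, smoothed as far as the moment matrices allow. Suppose that the risk density is a gamma density times a function of $\sqrt\lambda$ that is bounded, bounded away from zero and Hölder of any order $s>0$. Then the fit to $2n$ moments has $L^2$ error $O(n^{-s/2})$ on compact subsets of $(0,\infty)$. This rate is optimal, and the fit uses neither $s$ nor the gamma parameters. With $T$ policies and a data-driven $n$, it attains the minimax rate $(\log T)^{-s/2}$. For exact moments we also treat inverse Gaussian risks, and normal kernels applied to smooth, bounded, uniformly positive multiples of a normal density.

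**Keywords:** Risk density, moment matrices, smoothing parameter, extended quadrature method of moments, adaptive estimation.

**Abbreviated Title:** Maximally Smoothed Estimator

## 1. Introduction

Let the claim counts $N_1,\ldots,N_T$ of a portfolio be independent, with

$$p(j)=P(N_i=j)=\int_0^\infty \frac{e^{-\lambda}\lambda^j}{j!}\,f(\lambda)\,d\lambda . \tag{1.1}$$

The risk density $f$ is unknown. Its moments have the unbiased estimates

$$\hat m_k=\frac1T\sum_{i=1}^T N_i(N_i-1)\cdots(N_i-k+1). \tag{1.2}$$

Carriere (1993) fitted $\hat m_1,\ldots,\hat m_{2n-1}$ exactly by a mixture of $n$ lognormal densities with a common parameter $\sigma$. Any $\sigma$ that keeps certain moment matrices positive definite may be used. He proved that the distribution function is uniformly consistent when the risk distribution is continuous and determined by its moments. The unsmoothed step function has the same property, so two questions remain. How should $\sigma$ be chosen, and does the fitted density converge?

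For the lognormal kernel, no choice of $\sigma$ gives convergence in $L^1$ when $f$ is a gamma density and its moments are known exactly (Theorem 4). For gamma kernels with a common scale, the largest permitted $\sigma$ is the right choice. Write $f$ as a gamma density times $H(\sqrt{\beta\lambda})$, where $\beta$ is the gamma rate and $H$ is bounded above and away from zero.

- If $H$ is uniformly continuous, the fit converges in $L^1$. If $H$ is Hölder of order $s$, its error on compact sets is $O(n^{-s/2})$, which no method based on $2n$ moments can improve (Theorem 9).
- With empirical moments and a simple rule for $n$, the fit is rate minimax on these Hölder classes, simultaneously for all $s$ and all gamma parameters (Theorem 11).

The mechanism is as follows. When smoothing of size $\sigma$ is removed, a perturbation of $f$ affects the moment matrices by a factor of at most about $e^{2\beta n\sigma}$. So the smoother $f$ is, the longer they stay positive. When the smoothing is restored, the frequencies that the moments leave undetermined are damped by $e^{-2\beta n\sigma}$. The two exponents agree, and this yields the optimal rate.

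We now place these results in the literature. Choosing $\sigma$ as the first root of a Hankel determinant is due to Lindsay (1989). Lindsay, Pilla and Basak (2000) used this device to approximate distributions. In population balance modelling it is called the extended quadrature method of moments. It has normal kernels in Chalons, Fox and Massot (2010), the gamma kernels used here in Yuan, Laurent and Fox (2012), and lognormal kernels in Madadi-Kandjani and Passalacqua (2015). Wu and Yang (2020) analysed Lindsay's estimator for finite normal mixtures. We know of no earlier theorem giving convergence, or a rate, for these fitted densities as $n\to\infty$ over a smoothness class.

Logarithmic rates in model (1.1) are known for kernel and series estimators; see Zhang (1995), Hengartner (1997), Roueff and Rydén (2005) and Comte and Genon-Catalot (2015). Those estimators need not be nonnegative. Denuit and Lambert (2001) and Kim (2026) smooth the maximum likelihood estimator, and Kim obtains polynomial rates when $f$ is itself a gamma mixture with bounded rates. Barron and Sheu (1991) give rates for moment-matching exponential families on a bounded interval. Kruijer, Rousseau and van der Vaart (2010) and Bochkina and Rousseau (2017) construct mixtures that approximate smooth densities to high order. What is new here is that the mixture selected by the moment matrices is already rate optimal.

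## 2. A Moment Problem

Let $\mathcal P_k$ be the real polynomials of degree at most $k$. We identify numbers $m_0=1,m_1,\ldots,m_{2n}$, exact or empirical, with the linear functional $L$ on $\mathcal P_{2n}$ given by $L(\lambda^k)=m_k$. Put $M_k(m)=(m_{i+j})_{0\le i,j\le k}$ and $M^s_k(m)=(m_{i+j+1})_{0\le i,j\le k}$. The first lemma is classical Gauss quadrature (Szegő, 1975, Chapter 3; Lindsay, 1989).

**Lemma 1.** If $M_{n-1}(m)$ and $M^s_{n-1}(m)$ are positive definite, exactly one distribution with $n$ atoms has the moments $m_1,\ldots,m_{2n-1}$. Its atoms are positive, and they interlace with the atoms obtained for $n-1$. □

Let $\gamma(\lambda;z,\sigma)=\lambda^{z-1}e^{-\lambda/\sigma}/(\Gamma(z)\sigma^z)$ and $KP(\xi)=\int P(\lambda)\gamma(\lambda;\xi/\sigma,\sigma)\,d\lambda$. Since $K\lambda^k=\xi(\xi+\sigma)\cdots(\xi+(k-1)\sigma)$, the map $K$ is a bijection of each $\mathcal P_k$. Define

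$$m_k^*=L(K^{-1}\xi^k)=\sum_{j\le k}S(k,j)(-\sigma)^{k-j}m_j, \tag{2.1}$$

where $S(k,j)$ are the Stirling numbers of the second kind.

Call $\sigma\ge0$ *admissible* if $M_n(m^*)$ and $M^s_{n-1}(m^*)$ are positive definite. Let $\sigma_n$ be the least inadmissible value. If $0$ is admissible, $\sigma_n$ is the first positive root of $\det M_n(m^*)\det M^s_{n-1}(m^*)$. It is finite because $m_2^*-m_1^{*2}=m_2-m_1^2-\sigma m_1$.

A *maximally smoothed fit of order $n$* is a finite mixture

$$\tilde f_n(\lambda)=\sum_j\pi_j\,\gamma(\lambda;\xi_j/\sigma,\sigma),\qquad \sigma\ge\frac{n}{n+1}\,\sigma_n, \tag{2.2}$$

whose first $2n-1$ moments are $m_1,\ldots,m_{2n-1}$. If $\sigma_n>0$, one with $n$ components is obtained by applying Lemma 1 to $m^*$ at $\sigma=n\sigma_n/(n+1)$. The definition also covers the fit at $\sigma=\sigma_n$ used in the extended quadrature method, whenever that fit exists with positive shapes.

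For real $\sigma$ put

$$Q_\sigma P=\sum_{k\ge0}\frac{(-\sigma\lambda)^k}{k!}\,\bigl(P^{(k)}(\lambda)\bigr)^2 .$$

Let $w=\gamma(\cdot\,;\alpha,1/\beta)$, and let $\ell_i$ be its orthonormal Laguerre polynomials.

**Lemma 2.** a) $K(Q_\sigma P)(\xi)=KP(\xi)^2$ and $K(\lambda Q_\sigma P)(\xi)=\xi\,KP(\xi+\sigma)^2$.

b) If $P=\sum c_i\ell_i$, then $\int (Q_\sigma P)\,w=\sum c_i^2(1-\beta\sigma)^i$ for all real $\sigma$.

Proof: a) As power series in $t$, $Ke^{t\lambda}=(1-\sigma t)^{-\xi/\sigma}$. Hence $Ke^{t\lambda}\cdot Ke^{t'\lambda}=K(e^{-\sigma\lambda tt'}e^{(t+t')\lambda})$, and the first identity follows by comparing coefficients. The second follows from $K(\lambda R)(\xi)=\xi\,KR(\xi+\sigma)$.

b) Derivatives of Laguerre polynomials are Laguerre polynomials, and $\int\lambda^k\ell_i^{(k)}\ell_j^{(k)}w=\delta_{ij}\beta^k k!\binom ik$. Sum over $k$. □

Call $Q$ a *test polynomial* if $Q=Q_\sigma P$ with $0\ne P\in\mathcal P_n$, or $Q=\lambda Q_\sigma P$ with $0\ne P\in\mathcal P_{n-1}$. By part a), $KQ\ge0$ on $[0,\infty)$, and $\sigma$ is admissible exactly when $L(Q)>0$ for every test polynomial. Since $|Q_\sigma P|\le Q_{-\sigma}P$ on $[0,\infty)$, part b) with shapes $\alpha$ and $\alpha+1$ gives

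$$0<\int|Q|\,w\le\Bigl(\frac{1+\beta\sigma}{1-\beta\sigma}\Bigr)^n\int Q\,w,\qquad 0\le\beta\sigma<1 . \tag{2.3}$$

## 3. The Mixed Lognormal Estimator

In this section $f$ is the gamma density with shape $\alpha$ and, without loss of generality, rate 1. Let $\tilde f$ be a mixture of $n\ge2$ distinct lognormal densities, with positive weights and common logarithmic variance $\tau=\sigma^2>0$. Assume that $\tilde f$ and $f$ have the same first $2n-1$ moments.

Let $\mu$ put the mixing weights at the component means, and write $\mu(q)=\int q\,d\mu$. For $k\le2n-1$ we have $\mu(x^k)=e^{-\tau k(k-1)/2}\Gamma(\alpha+k)/\Gamma(\alpha)$. Therefore

$$\mu\bigl(x\,r(e^\tau x)\bigr)=\mu(xr'+\alpha r),\qquad r\in\mathcal P_{2n-2}. \tag{3.1}$$

The inequality $\mu(x^{2n-2})^2\le\mu(x^{2n-3})\mu(x^{2n-1})$ gives

$$\tau<1/(2n-3+\alpha). \tag{3.2}$$

**Lemma 3.** There is an absolute constant $C_0$ such that $\mu(q(e^\tau x))\le C_0\,\mu(q)$ for every $q\in\mathcal P_{2n-3}$ that is nonnegative on $[0,\infty)$.

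Proof: Put $\phi_i(t)=\mu(x^iq(e^tx))\ge0$. Applying (3.1) to $q(e^tx)$ and to $xq(e^tx)$ gives

$$\phi_1(t+\tau)=\phi_0'(t)+\alpha\phi_0(t),\qquad e^\tau\phi_2(t+\tau)=\phi_1'(t)+(\alpha+1)\phi_1(t).$$

In particular $e^{\alpha t}\phi_0(t)$ is nondecreasing.

Let $U_i$ and $V_i$ be the integrals of $e^{-t/\tau}\phi_i(t)$ over $(0,\infty)$ and $(\tau,\infty)$. They converge by (3.2). Put $a=(1/\tau+\alpha)/e$. Integrate the two equations against $e^{-t/\tau}$, and use $(1/\tau+\alpha+1)e^{-\tau}\le1/\tau+\alpha$. We obtain

$$V_1=aU_0-\phi_0(0)/e,\qquad V_2\le aU_1 .$$

Since $(x-a)^2\ge0$,

$$0\le V_2-2aV_1+a^2V_0\le a\bigl[(U_1-V_1)-a(U_0-V_0)+\phi_0(0)/e\bigr].$$

By (3.2), $\alpha\tau\le1$. The monotonicity of $e^{\alpha t}\phi_0$ then gives

$$U_1-V_1\le\int_{-\tau}^0(\phi_0'+\alpha\phi_0)\le e\,\phi_0(0),\qquad a(U_0-V_0)\ge\tfrac12e^{-5/2}\phi_0(\tau/2).$$

Hence $\phi_0(\tau/2)\le76\,\phi_0(0)$. Apply this twice. □

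**Theorem 4.** There is $c(\alpha)>0$ such that every such mixture satisfies $\int|\tilde f-f|\ge c(\alpha)$, whatever $n\ge2$ and $\sigma>0$ may be.

Proof: We first count the components near the origin, by a variant of Stieltjes' electrostatic argument (Szegő, 1975, §6.7). Let $y_j$ and $v_j$ be the nodes and weights of the $(n-1)$-point Gauss rule of $\mu$, which is exact on $\mathcal P_{2n-3}$. Let $l_j\in\mathcal P_{n-2}$ be the Lagrange polynomials at these nodes. Use (3.1) with $r=l_j^2$ and Lemma 3 with $q=xl_j^2$. This gives $v_j(2y_jl_j'(y_j)+\alpha)\le C_0v_jy_j$, and so

$$\sum_{i:\,i\ne j}\frac{2y_j}{y_j-y_i}\le C_0\,y_j .$$

Divide by $1+y_j$, sum over $j$ and symmetrize:

$$\sum_{i\ne j}\frac1{(1+y_i)(1+y_j)}\le C_0\,n .$$

Thus the number $k$ of nodes in $(0,1]$ satisfies $k(k-1)\le4C_0n$. By interlacing, at most $k+1$ components have mean at most 1. By (3.2), $\sigma\le1$ and $(k+1)\sigma\le C_1$ for an absolute constant $C_1\ge1$.

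So few components cannot cover a long interval; a similar covering argument appears in Ma, Wu and Yang (2024). Work on the logarithmic scale, with $A\ge1$ and $R=4AC_1$. From $[-2R,-R]$ remove all points within $A\sigma$ of the centre of one of these components. The remaining set has length at least $R/2$, so its probability under $f$ is at least $Re^{-2\alpha R-1}/(2\Gamma(\alpha))$.

Every other component has its centre above $-1/2$. The set therefore lies at least $A$ standard deviations from all centres, and its probability under $\tilde f$ is at most $2e^{-A^2/2}$. Choose $A$ large in terms of $\alpha$. □

## 4. The Mixed Gamma Estimator

Fix $\alpha,\beta>0$, $B\ge2$ and a compact interval $I\subset(0,\infty)$ of positive length. We consider densities

$$f(\lambda)=w(\lambda)\,H(\sqrt{\beta\lambda}),\qquad H\text{ even on }\mathbb R. \tag{4.1}$$

The class $\mathcal F_0$ requires $H$ to be uniformly continuous with $1/B\le H\le B$. For $s>0$, the class $\mathcal F_s$ requires $H\ge1/B$ and $\|H\|_{C^s}\le B$. Here $\|H\|_{C^s}$ is the sum of the supremum norms of the derivatives of order at most $r=\lceil s\rceil-1$ and the Hölder seminorm of order $s-r$ of $H^{(r)}$.

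To cover exact and empirical moments together, put

$$\delta_n=\sup_{0\ne q\in\mathcal P_{2n}}\frac{|L(q)-\int qf|}{\int|q|\,w},$$

and assume throughout this section that

$$\delta_n\le e^{-\sqrt n}. \tag{4.2}$$

By rescaling $\lambda$, we take $\beta=1$ in the lemmas and proofs of this section. Constants may depend on $\alpha,\beta,B,s$ and $I$.

Let $H_\omega$ be the convolution of $H$ with $\omega\zeta(\omega\,\cdot)$, where the Fourier transform of $\zeta$ is smooth, even, supported in $[-1,1]$ and equal to 1 near 0. Then $H_\omega$ is even, bounded on $\mathbb R$ and entire of exponential type at most $\omega$. If $H$ is bounded and uniformly continuous, $\|H-H_\omega\|_\infty\to0$ as $\omega\to\infty$. If $\|H\|_{C^s}\le B$, then $\|H-H_\omega\|_\infty\le C\omega^{-s}$ for $\omega\ge1$.

The next lemma is a form of analytic depoissonization (Jacquet and Szpankowski, 1998).

**Lemma 5.** Let $G$ be even, real and bounded on $\mathbb R$, and entire of type at most $\omega$. For $\theta>0$ write $G(\sqrt{\theta u})=\sum_jg_je^{-u}u^j/j!$. With $v=\omega\sqrt\theta$,

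$$\sup_j|g_j-G(\sqrt{\theta j})|\le C\|G\|_\infty\,v\,e^{v^2}.$$

Proof: The case $j=0$ is trivial. For $j\ge1$ put $x=\sqrt{\theta j}$. Cauchy's formula on $|u|=j$ gives

$$g_j-G(x)=\frac{j!}{2\pi j^j}\int_{-\pi}^{\pi}e^{je^{it}-ijt}\bigl(G(xe^{it/2})-G(x)\bigr)\,dt .$$

Bernstein's inequality gives $|G(z)-G(x)|\le\|G\|_\infty(e^{\omega|z-x|}-1)$. Also $\cos t\le1-t^2/5$ on $[-\pi,\pi]$, and $j!\,e^jj^{-j}\le e\sqrt j$. With $y=t\sqrt j$, the right side is therefore at most $C\|G\|_\infty\int v|y|e^{v|y|/2-y^2/5}dy$ in modulus. Finally, $v|y|/2\le v^2+y^2/16$. □

**Lemma 6.** If $f\in\mathcal F_0$, then $n\sigma_n\to\infty$. If $f\in\mathcal F_s$ with $s>0$, then $\sigma_n\ge(s\log n-C)/(4n)$ for $n\ge n_0$.

Proof: The value $\sigma=0$ is admissible once $\delta_n<1/B$. For $0<\sigma<1$ put $\theta=\sigma/(1-\sigma)$. Bayes' formula for the Poisson-gamma model gives

$$w(\lambda)\,\frac{e^{-\lambda/\theta}(\lambda/\theta)^j}{j!}=\nu_j\,\gamma(\lambda;j+\alpha,\sigma),\qquad\nu_j>0 .$$

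Let $g_j$ be the coefficients of $H_\omega$ in Lemma 5, and suppose that $g_j\ge1/(2B)$ for all $j$. For a test polynomial $Q$,

$$\int Q(\lambda)H_\omega(\sqrt\lambda)\,w=\sum_jg_j\nu_j\,KQ(\sigma(j+\alpha))\ge\frac1{2B}\int Qw .$$

If $\sigma=O(n^{-1}\log n)$ and $n$ is large, (2.3) now gives

$$L(Q)\ge\Bigl[\frac1{2B}-2e^{2n\sigma}\bigl(\|H-H_\omega\|_\infty+\delta_n\bigr)\Bigr]\int Qw . \tag{4.3}$$

Let $f\in\mathcal F_0$ and fix $A>0$. Fix $\omega$ with $\|H-H_\omega\|_\infty\le e^{-2A}/(16B)$. For large $n$ and all $\sigma\le A/n$, Lemma 5 gives $g_j\ge1/(2B)$, and the bracket in (4.3) is positive. Hence $n\sigma_n\ge A$ eventually.

Now let $s>0$ and $\sigma\le(s\log n-C_2)/(4n)$ with $C_2\ge0$. Take $\omega=2^k\in(\sqrt n/2,\sqrt n]$. Write $H_\omega$ as the sum of $H_1$ and the differences $H_{2^i}-H_{2^{i-1}}$, $1\le i\le k$. Lemma 5 gives

$$\sup_j|g_j-H_\omega(\sqrt{\theta j})|\le C\sum_{i=0}^k2^{-is}v_ie^{v_i^2},\qquad v_i=2^i\sqrt\theta .$$

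The terms with $v_i\le1$ total at most $C\sum_i2^{-is}\min(1,2^i\sqrt\theta)$, which tends to 0. Since $v_i^2\le(s/4)\log n+1$, the other terms total at most $C\theta^{s/2}n^{s/4}\sqrt{\log n}$, which also tends to 0.

So $g_j\ge1/(2B)$ for $n\ge n_0$. The bracket in (4.3) is at least $1/(2B)-Ce^{-C_2/2}$, and this is positive for large $C_2$. □

We next identify the frequencies that the moments determine. The argument resembles the error analysis of the Lanczos method (Hochbruck and Lubich, 1997).

**Lemma 7.** Let $f$ have the form (4.1) with $0\le H\le B$. Let $\tilde f$ be any density on $(0,\infty)$ with moments $m_1,\ldots,m_{2n-1}$. Then

$$D(\omega)=\int\cos(\omega\sqrt\lambda)\,(\tilde f-f)\,d\lambda$$

satisfies $|D(\omega)|\le Ce^{-n^{1/4}}$ for $\omega^2\le16n-8n^{2/3}$.

Proof: We may take $n$ large. Let $X=\pm\sqrt{2\lambda}$ with an independent fair sign, where $\lambda$ has density $\tilde f$, $f$ or $w$. Let $e_k$ be the Hermite polynomials that are orthonormal for the standard normal law.

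Under $w$, the density of $X$ is proportional to $|x|^{2\alpha-1}e^{-x^2/2}$. For $|x|\le1$ use Cramér's bound $|e_k(x)|\le1.09e^{x^2/4}$. For $|x|>1$ use $|x|^{2\alpha-1}\le x^{2\lceil\alpha\rceil}$ and the recurrence $xe_k=\sqrt{k+1}\,e_{k+1}+\sqrt k\,e_{k-1}$. These give $Ee_k(X)^2\le C(k+1)^C$. Since $e_k(X)^2$ is a polynomial of degree $k$ in $\lambda$, the same bound holds under $f$ and, by (4.2), under $\tilde f$ for $k\le m=2n-1$.

Put $c_k(t)=e^{-t^2/2}(it)^k/\sqrt{k!}$ and $r_t=\sum_{k<m}c_k(t)e_k$. Then $r_0=1$, and the recurrence gives

$$\partial_tr_t-ixr_t=i\sqrt m\,(c_me_{m-1}-c_{m-1}e_m).$$

For $t^2\le k$, the Poisson tail bound gives $|c_k(t)|^2\le\exp(-(k-t^2)^2/(2k))$. Integrating the differential equation, we obtain under each of the three laws

$$\bigl(E|r_t(X)-e^{itX}|^2\bigr)^{1/2}\le n^Ce^{-n^{1/3}/9},\qquad t^2\le2n-n^{2/3}.$$

The even part of $r_t(X)^2$ is a real polynomial in $\lambda$ of degree less than $2n-1$. By (4.2), its expectations under $\tilde f$ and $f$ differ by at most $C\delta_n$. So the expectations of $e^{2itX}$ differ by at most $Ce^{-n^{1/4}}$. Take $\omega=2\sqrt2\,t$. □

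**Lemma 8.** Let $f$ be as in Lemma 7, and let $A_0/n\le\sigma\le n^{-9/10}$, where $A_0$ is a large absolute constant. Let $\tilde f$ be a finite gamma mixture with common scale at least $\sigma$ and moments $m_1,\ldots,m_{2n-1}$. For $n\ge n_0$,

$$\|\tilde f-f\|_{L^2(I)}\le C\,(e^{-2n\sigma}+\varepsilon_n).$$

Here $\varepsilon_n\to0$ and does not depend on $\sigma$ or $\tilde f$. If $\|H\|_{C^s}\le B$, we may take $\varepsilon_n=n^{-s/2}$.

Proof: Take an even integer $d\ge s+2$, with $s=0$ if no smoothness is assumed. Put $\chi(x)=x^de^{-x^2}$. For $x>0$ define

$$u(x)=2x\chi(x)\tilde f(x^2),\qquad u_0(x)=2x\chi(x)f(x^2).$$

It suffices to bound $\|u-u_0\|$ in $L^2(0,\infty)$. We do this through the cosine transform, splitting at $\Omega=4\sqrt n-3n^{1/6}$.

*Low frequencies.* The cosine transform of $u-u_0$ is $(2\pi)^{-1}\hat\chi*D$. We have $|D|\le2$ and $|\hat\chi(\eta)|\le Ce^{-\eta^2/5}$, and Lemma 7 applies up to $\Omega+n^{1/6}$. So the transform is $O(e^{-n^{1/4}})$ on $[0,\Omega]$.

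*High frequencies of $u_0$.* Since $u_0\in L^2$, its transform has $L^2(\Omega,\infty)$ norm tending to 0. The even extension of $u_0$ is a constant times $|x|^{d+2\alpha-1}e^{-2x^2}H(x)$, and the factor in front of $H$ lies in the Sobolev space $W^{s,2}$. If $\|H\|_{C^s}\le B$, truncate the spectrum of that factor at $\Omega/2$ and replace $H$ by $H_{\Omega/2}$. The product has spectrum in $[-\Omega,\Omega]$ and has changed by $O(\Omega^{-s})$ in $L^2$. So the norm is $O(n^{-s/2})$.

*High frequencies of $u$.* Put $\kappa=1+1/\sigma$. The function $u$ is $e^{-\kappa'x^2}$, with $\kappa'\le\kappa$, times a positive combination of positive powers of $x$. So it continues analytically to the first quadrant, where

$$|u(x+iy)|\le e^{2\kappa y^2}\,u\bigl(\sqrt{x^2+y^2}\bigr). \tag{4.4}$$

With $y=\Omega/(4\kappa)$ and $\omega\ge\Omega$, Cauchy's theorem gives

$$\int_0^\infty u(x)e^{i\omega x}dx=i\int_0^yu(it)e^{-\omega t}dt+e^{-\omega y}\int_0^\infty u(x+iy)e^{i\omega x}dx .$$

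For $t\le y$ we have $2\kappa t^2\le\omega t/2$. By (4.4), the first term is at most $\sup_tt^de^{-\omega t/2}\le C\omega^{-d}$ in modulus. Its $L^2(\Omega,\infty)$ norm is thus $O(\Omega^{1/2-d})$. By Plancherel's theorem and (4.4), the second term has norm at most

$$\sqrt{2\pi}\,e^{-\Omega^2/(8\kappa)}\Bigl(\int_0^\infty u\bigl(\sqrt{x^2+y^2}\bigr)^2dx\Bigr)^{1/2}.$$

The range $x\ge y$ contributes at most $\sqrt2\,\|u\|^2$ to the integral. For the range $x<y$, the inequality $v^ze^{-v}\le\Gamma(z+1)$, valid for $v,z\ge0$, gives $\tilde f(\lambda)\le\max(1/\lambda,1/\sigma)$. Since $y\le\sigma\sqrt n$, it follows that $u=o(1)$ on $[0,2y]$. Also $\Omega^2/(8\kappa)=2n\sigma-o(1)$.

Collecting the three parts,

$$\|u-u_0\|\le C\varepsilon_n+C'e^{-2n\sigma}\bigl(1+\|u_0\|+\|u-u_0\|\bigr),$$

where $C'$ is absolute. Choose $A_0$ with $C'e^{-2A_0}\le1/2$. □

**Theorem 9.** Assume (4.2), which holds in particular for exact moments. Let $\tilde f_n$ be any maximally smoothed fit of order $n$.

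a) If $f\in\mathcal F_0$, fits exist for all large $n$, and $\int|\tilde f_n-f|\to0$.

b) If $s>0$, then for $n\ge n_0$ and all $f\in\mathcal F_s$,

$$\sigma_n\ge\frac{s\log n-C}{4\beta n},\qquad\|\tilde f_n-f\|_{L^2(I)}\le Cn^{-s/2}.$$

c) If $s>0$ and $n$ is large, there are $f_+,f_-\in\mathcal F_s$ with the same first $2n$ moments and $\|f_+-f_-\|_{L^2(I)}\ge cn^{-s/2}$.

Proof: a) By Lemma 6, we may apply Lemma 8 with $\sigma=A/n$ for any fixed $A\ge A_0$. Letting $A\to\infty$ gives convergence in $L^2(I)$ for every $I$. This suffices because $\int|\tilde f_n-f|\le2\int_I|\tilde f_n-f|+2\int_{I^c}f$.

b) Apply Lemma 6, and then Lemma 8 with $\sigma=(s\log n-C)/(4(n+1))$.

c) Let $\psi_k$ be the orthonormal Hermite functions. Take an even $d\ge2\alpha+s$ and $k=2n+1+d/2$, and put

$$G(x)=k^{1/4}|x|^{d+1-2\alpha}e^{-x^2}\psi_{2k}(2x).$$

With $\lambda=x^2$, the measure $G(\sqrt\lambda)w(\lambda)\,d\lambda$ is proportional to $x^de^{-2x^2}\psi_{2k}(2x)\,dx$. By Hermite orthogonality, its moments in $\lambda$ of orders $0,\ldots,2n$ vanish.

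We use the following standard facts (Szegő, 1975, Chapters 5, 7 and 8):

- $|\psi_k|\le1$ everywhere, and $|\psi_k(x)|\le Ck^{-1/4}$ for $|x|\le\sqrt k$;
- $\psi_k'=\sqrt{k/2}\,\psi_{k-1}-\sqrt{(k+1)/2}\,\psi_{k+1}$;
- $k^{1/4}\psi_{2k}(x)=\pm\pi^{-1/2}\cos(x\sqrt{4k+1})+o(1)$ on compact sets.

The first two give $\|G^{(r)}\|_\infty\le Ck^{r/2}$ for $r\le\lceil s\rceil$, and hence $\|G\|_{C^s}\le Ck^{s/2}$. The third gives $\|G(\sqrt{\cdot}\,)w\|_{L^2(I)}\ge c$. Take $H=1\pm\epsilon k^{-s/2}G$ with a small constant $\epsilon$. □

As an illustration, take the motor data of Johnson and Hey (1971). Carriere (1993) reports the first four moments as $.131735$, $.024132$, $.006522$ and $.002424$. For $n=2$, formula (2.1) gives $\sigma_2\approx.0179$. The fit at this scale has weights $.951$ and $.049$, means $.117$ and $.426$, and shapes $6.5$ and $23.8$.

## 5. Asymptotic Results

Now let $L(\lambda^k)=\hat m_k$, with $\beta$ arbitrary.

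**Lemma 10.** If $f\le Bw$, then $E\delta_n^2\le C\,(10(1+\beta))^{2n}/T$.

Proof: For a polynomial $q$, $L(q)$ is the average of $T$ independent unbiased estimates of $\int qf$. Given $\lambda$, we have $E(1+t)^N(1+t')^N=e^{\lambda(t+t'+tt')}$. So each estimate has conditional second moment $Q_{-1}q(\lambda)$. This is the Charlier-Parseval identity; see Zacharovas and Hwang (2010). By Lemma 2b,

$$E\sum_{i\le2n}\Bigl(L(\ell_i)-\int\ell_if\Bigr)^2\le\frac BT\sum_{i\le2n}(1+\beta)^i .$$

It remains to show that $\int q^2w\le C\,10^{2n}(\int|q|w)^2$ on $\mathcal P_{2n}$, and for this we may take $\beta=1$. Expand $q=\sum b_kL_k^{(\alpha-1)}(2\lambda)$ in standard Laguerre polynomials, so that

$$b_k=\frac{2^\alpha k!\,\Gamma(\alpha)}{\Gamma(k+\alpha)}\int q(\lambda)L_k^{(\alpha-1)}(2\lambda)e^{-\lambda}w(\lambda)\,d\lambda .$$

Cauchy's estimate for the generating function gives, for $0<r<1$,

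$$|L_k^{(\alpha-1)}(2\lambda)|\le r^{-k}(1-r)^{-\alpha}e^{2\lambda r/(1+r)}.$$

The choice $r=(k+1)/(k+2)$ gives $|b_k|\le C(k+1)\int|q|w$. The choice $r=.32$ bounds the $L^2(w)$ norm of $L_k^{(\alpha-1)}(2\lambda)$ by $C(3.125)^k$. Since $3.125^2<10$, the claim follows. □

Let $N_{\max}$ be the largest observed count, and put

$$\hat n=\bigl\lceil\min(N_{\max},\log T)/8\bigr\rceil .$$

Let $\tilde f$ be a maximally smoothed fit of order $\hat n$, or any fixed density if $\hat n=0$ or $\sigma_{\hat n}=0$. This estimator does not involve $\alpha,\beta,B$ or $s$.

**Theorem 11.** a) If $f\in\mathcal F_0$, then $\int|\tilde f-f|\to0$ in probability as $T\to\infty$.

b) If $s>0$, then for large $T$,

$$\sup_{f\in\mathcal F_s}P\bigl(\|\tilde f-f\|_{L^2(I)}>C(\log T)^{-s/2}\bigr)\le CT^{-1/20}.$$

c) If $s>0$, then for large $T$ every estimator $\hat f$ satisfies

$$\sup_{f\in\mathcal F_s}P\bigl(\|\hat f-f\|_{L^2(I)}\ge c(\log T)^{-s/2}\bigr)\ge1/3 .$$

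Proof: a) and b) The probability $p(j)$ lies between two constant multiples of $(j+1)^{\alpha-1}(1+\beta)^{-j}$. Put $j_T=\log T/\log(1+\beta)$. Then $j_T/2\le N_{\max}\le1.1j_T$ outside an event of probability $O(T^{-.09})$. In that case

$$c\log T\le\hat n\le n_T=\lceil\min(1.1j_T,\log T)/8\rceil .$$

Lemma 10 gives $E\delta_{n_T}^2\le CT^{(\log10+1.1)/4-1}\le CT^{-.14}$. By Markov's inequality, $\delta_{n_T}\le T^{-.04}$ outside an event of probability $O(T^{-.06})$. Since $\delta_n$ increases with $n$, condition (4.2) then holds at $n=\hat n$ for large $T$. Apply Theorem 9.

c) Take $f_\pm$ from Theorem 9c, with count distributions $p_\pm$. The function

$$\sum_j(p_+(j)-p_-(j))z^j=\int e^{(z-1)\lambda}(f_+-f_-)\,d\lambda$$

extends analytically to $\operatorname{Re}z<1+\beta/2$. It is bounded there by a constant and has a zero of order more than $2n$ at $z=1$. By Schwarz's lemma it is $O(r^n)$ on $|z|=1+\beta/4$, for some $r<1$. Hence $\sum_j|p_+(j)-p_-(j)|\le Cr^n$.

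If $n$ is a large multiple of $\log T$, the laws of the two samples are within $1/3$ in total variation. Le Cam's two-point argument finishes the proof. □

The constant 8 was chosen for the proof and is conservative. For the motor data it gives $\hat n=1$.

## 6. Inverse Gaussian Risks and Normal Kernels

In this section the moments are exact. The first result covers the inverse Gaussian density ($a=-1/2$), which vanishes too fast at the origin to lie in $\mathcal F_0$.

**Theorem 12.** Let $f(\lambda)$ be proportional to $\lambda^{a-1}e^{-\beta\lambda-b/\lambda}$, with $a$ real and $\beta,b>0$. Every sequence of maximally smoothed fits converges in $L^1$, and $\|\tilde f_n-f\|_{L^2(I)}=O(n^{-s})$ for every $s$.

Proof: Take $\beta=1$. With $\alpha=\max(a,1)$, the density has the form (4.1), where $H\ge0$ has bounded derivatives of all orders. By Lemma 8 with $\sigma=n^{-9/10}$, it suffices to show that $\sigma_n\ge n^{-3/4}$ for large $n$. Since $\lambda f$ has the same form as $f$, we need only prove $\int(Q_\sigma P)f>0$ for $0\ne P\in\mathcal P_n$ and $0<\sigma\le n^{-3/4}$. We drop the normalizing constant of $f$.

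Put $\theta=\sigma/(1-\sigma)$, $v=\lambda/\theta$ and $A=b/\theta$. The Laurent coefficients of $e^{v-A/v}$ are $c_j=A^{-j/2}J_j(2\sqrt A)$, and $|c_j|\le A^{-j/2}$. For $j\ge0$,

$$g_j=j!\,c_j=\prod_k(1-4A/z_{jk}^2),$$

where the Bessel zeros satisfy $z_{jk}>j$ and $\sum_k4/z_{jk}^2=1/(j+1)$ (Watson, 1944, Chapter 15). Hence

$$e^{-2A/(j+1)}\le g_j\le e^{-A/(j+1)},\qquad j\ge3\sqrt A .$$

Let $h(v)=\sum_{j\ge3\sqrt A}g_je^{-v}v^j/j!$ and $f_0=\lambda^{a-1}e^{-\lambda}h(v)$. For $v\ge20\sqrt A$,

$$|e^{-A/v}-h(v)|\le2e^{-v}(v/\sqrt A)^{3\sqrt A}\le2e^{-v/2}.$$

For $v<20\sqrt A$, both $e^{-A/v}$ and $h(v)$ are at most $e^{-c\sqrt A}\min(1,v^{|a|+1})$. To see this for $h$, use the upper bound on $g_j$ when $j\le100\sqrt A$, and $v^j/j!\le(e/5)^j\min(1,v^j)$ otherwise.

Thus $|f-f_0|\le e^{-c/\sqrt\sigma}w_2$, where $w_2(\lambda)=2e^{-2\lambda}$. With norms in $L^2(w_2)$, Lemma 2b gives

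$$\Bigl|\int(Q_\sigma P)(f-f_0)\Bigr|\le e^{-cn^{3/8}}(1+2\sigma)^n\|P\|^2 . \tag{6.1}$$

Now $f_0=\sum_jp_j\gamma(\cdot\,;j+a,\sigma)$, with $p_j=g_j(1-\sigma)^j\sigma^a\Gamma(j+a)/j!>0$. Put $j_0=\lceil n^{-1/3}/\sigma\rceil$, which exceeds $3\sqrt A$. For $j\ge j_0$ we have $g_j\ge e^{-Cn^{1/3}}$ and $\sigma^a\Gamma(j+a)/j!\ge n^{-C}\sigma e^{-\sigma j/2}$. Therefore

$$p_{j_0+i}\ge e^{-Cn^{1/3}}\,2\sigma(1-2\sigma)^i,\qquad\text{while}\qquad w_2=\sum_{i\ge0}2\sigma(1-2\sigma)^i\gamma(\cdot\,;i+1,\sigma).$$

Let $\nu=j_0+a-1$ and $R=(1-\sigma\partial)^{-\nu}P$, where $\partial=d/d\lambda$. Then $KR(\xi)=KP(\xi+\sigma\nu)$, so Lemma 2 gives

$$\int(Q_\sigma P)f_0\ge e^{-Cn^{1/3}}\int(Q_\sigma R)w_2\ge e^{-Cn^{1/3}}(1-2\sigma)^n\|R\|^2 . \tag{6.2}$$

The Laguerre identity $L_i'=-\sum_{l<i}L_l$ gives $\|\partial^k\|\le2^k\binom nk$ on $\mathcal P_n$. Cauchy's estimate gives $|\binom\nu k|\le(1+r)^\nu r^{-k}$ for $0<r<1$. With $r=\sigma n^{2/3}$ we obtain

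$$\|P\|\le(1+r)^\nu(1+2\sigma/r)^n\|R\|\le e^{Cn^{1/3}}\|R\| .$$

Since $n\sigma\le n^{1/4}$ and $3/8>1/3$, the lower bound (6.2) exceeds the error (6.1) for large $n$. □

The same method applies to Lindsay's normal mixtures on the real line. Let $Z$ be standard normal, with density $\varphi$. Put $m_k^*=\int E(x+i\sqrt\tau Z)^kf(x)\,dx$, and let $\tau_n$ be the first positive root of $\det M_n(m^*)$.

**Theorem 13.** Let $f=H\varphi$ with $H\ge1/B$ and $\|H\|_{C^s}\le B$, where $s>0$ and $H$ need not be even. Let $\tilde f_n$ be a finite normal mixture with common variance at least $n\tau_n/(n+1)$ and the same first $2n-1$ moments as $f$. Then $\|\tilde f_n-f\|_{L^2(\mathbb R)}\le Cn^{-s/2}$ for $n\ge n_0$.

Proof: Put $KP(x)=EP(x+\sqrt\tau Z)$ and $Q_\tau P=\sum_k(-\tau)^k(P^{(k)})^2/k!$. As in Lemma 2, $K(Q_\tau P)=(KP)^2$, and $\int(Q_\tau P)\varphi=\sum c_i^2(1-\tau)^i$ for $P=\sum c_ie_i$. So (2.3) holds for $Q=Q_\tau P$, with $\varphi$ and $\tau$ in place of $w$ and $\beta\sigma$.

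Let $G$ be bounded on $\mathbb R$ and entire of type at most $\omega$. Put $\theta=\tau/(1-\tau)$ and $g(x)=EG(x+i\sqrt\theta Z)$. Then $G\varphi$ is the convolution of the $N(0,\tau)$ density with the product of $g(x/(1-\tau))$ and the $N(0,1-\tau)$ density. Bernstein's inequality gives $\|g-G\|_\infty\le C\|G\|_\infty ve^{v^2}$, where $v=\omega\sqrt\theta$. With this in place of Lemma 5, the proof of Lemma 6 gives $\tau_n\ge(s\log n-C)/(4n)$.

Apply the proof of Lemma 7 with $X$ distributed as $f$ or $\tilde f_n$, and with $m=n-1$. It shows that the two characteristic functions differ by $O(e^{-n^{1/4}})$ for $|\omega|\le\Omega=2(n-n^{2/3})^{1/2}$. As in Lemma 8, the transform of $f$ has $L^2$ norm $O(n^{-s/2})$ on $|\omega|>\Omega$.

Finally, put $\tau=(s\log n-C)/(4(n+1))$. Then $|\tilde f_n(x+iy)|\le e^{y^2/(2\tau)}\tilde f_n(x)$. Shifting the contour by $y=\pm\tau\Omega$ bounds the norm of the transform of $\tilde f_n$ on $|\omega|>\Omega$ by

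$$Ce^{-\tau\Omega^2/2}\|\tilde f_n\|_2\le Cn^{-s/2}\bigl(\|f\|_2+\|\tilde f_n-f\|_2\bigr).$$

Plancherel's theorem completes the proof. □
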